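# ON THE CONVERGENCE OF THE LIN–HAN ALGORITHM FOR THE DISTANCE BETWEEN TWO ELLIPSOIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Lin and Han for their algorithm that computes the distance between two ellipsoids with nonempty interiors. The proof rests on one observation: each ball that the algorithm places in an ellipsoid contains a copy of the whole ellipsoid, shrunk by a fixed ratio. The same argument gives an explicit linear rate for the computed distances and, when the interiors meet, finite termination.

**Key words.** distance, ellipsoid, ball approximation, homothety, linear convergence

**AMS subject classifications.** 65K05, 90C25, 90C30

## 1. Introduction.

The distance $d^*$ between two ellipsoids $E_1$ and $E_2$ in $R^n$ is the optimal value of the problem

$$\begin{array}{rl} \min & \|x-y\| \\ \text{subject to} & x \in E_1,\quad y \in E_2. \end{array} \tag{1.1}$$

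Here the norm is Euclidean, and

$$E_i:=\{w: q_i(w)\le 0\},\qquad q_i(w):=\tfrac12 w^TA_iw+b_i^Tw+\alpha_i\qquad (i=1,2),$$

with $A_i$ symmetric and positive definite. Both ellipsoids are assumed throughout to have nonempty interiors. A common point $z$, if there is one, is identified with the solution $(z,z)$.

Lin and Han [7] solve (1.1) by repeatedly replacing the ellipsoids with inscribed tangent balls. Numerical comparisons of methods for this problem can be found in [3, 5]. The proof of their convergence theorem [7, Theorem 4.2] has two main parts. A trigonometric inequality for two balls shows that certain angles tend to zero, and an error bound then turns small angles into nearness to the solution. We know of no other published proof. The proof given here needs neither part. It compares the new iterate directly with the pair lying a fixed fraction of the way from the current iterate to a solution.

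Such comparisons are standard for first-order methods [10], and shrinking the feasible set toward the current point is implicit in the method of Frank and Wolfe [4]. Ball approximations for other problems are studied in [1, 6, 8]. Closest to our rate are the linear convergence results of Dai [2], for related algorithms that project a point on one ellipsoid, and those of Liu and Grimmer [9] and Pokutta [11, Theorem 6.4], for other methods on sets with inner and outer tangent balls. Our contribution is to notice that the comparison pair lies in the two balls of Lin and Han, and that this is enough to prove their theorem. No result of the cited papers is assumed.

Section 2 recalls the algorithm and proves the inclusion on which everything rests. Section 3 derives from it an inequality for the two balls and justifies the stopping test. The convergence theorem is proved in section 4, and section 5 contains some remarks.

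## 2. The algorithm.

We write $\Omega(E)$ for the boundary of $E$, $B(c;r)$ for the closed ball with center $c$ and radius $r$, and $\theta(u,v)$ for the angle between two nonzero vectors. The largest and smallest eigenvalues of a positive definite matrix $A$ are denoted by $\rho(A)$ and $\kappa(A)$.

Geometrically, an iteration inscribes a ball in each ellipsoid at the current boundary point, joins the two centers, and moves to the points where this segment crosses the boundaries. The balls come from the following lemma. Its second inclusion is due to Lin and Han [7, Lemma 2.1]. Its first inclusion is a rescaled form of the familiar fact that an ellipsoid lies inside a large enough tangent ball.

**LEMMA 2.1.** *Let $E=\{w:\frac12w^TAw+b^Tw+\alpha\le0\}$ be an ellipsoid with nonempty interior, let $z\in\Omega(E)$, and put $g=Az+b$. Then $g\ne0$. Moreover, if $0<\gamma\le1/\rho(A)$ and $0<\mu\le\gamma\kappa(A)$, then the ball $B=B(z-\gamma g;\gamma\|g\|)$ satisfies*

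$$(1-\mu)z+\mu E\ \subset\ B\ \subset\ E.$$

*Proof.* The quadratic defining $E$ vanishes at $z$, and $z+h\in B$ means $\|h+\gamma g\|^2\le\gamma^2\|g\|^2$. Expanding, we find

$$\begin{aligned}
z+h\in B&\iff 2g^Th+\tfrac1\gamma\|h\|^2\le0,\\
z+h\in E&\iff 2g^Th+h^TAh\le0,\\
z+\mu h\in B&\iff 2g^Th+\tfrac\mu\gamma\|h\|^2\le0.
\end{aligned}$$

Each of these conditions implies the next, because $\frac1\gamma\|h\|^2\ge h^TAh\ge\frac\mu\gamma\|h\|^2$. This gives both inclusions. If $g$ were zero, the middle line would give $E=\{z\}$. ∎

The algorithm uses a fixed number $\tau>0$ and parameters $\gamma_1,\gamma_2$, which may change from one iteration to the next subject to

$$\tau\le\gamma_i\le 1/\rho(A_i)\qquad(i=1,2). \tag{2.1}$$

The balls $B(c_1;r_1)$ and $B(c_2;r_2)$ at $x\in\Omega(E_1)$ and $y\in\Omega(E_2)$ are given by

$$\begin{aligned}
c_1&=x-\gamma_1(A_1x+b_1), &\qquad r_1&=\|x-c_1\|,\\
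c_2&=y-\gamma_2(A_2y+b_2), & r_2&=\|y-c_2\|.
\end{aligned} \tag{2.2}$$

By (2.1), Lemma 2.1 applies to all of these balls with the single ratio

$$\mu:=\tau\min\{\kappa(A_1),\kappa(A_2)\}\in(0,1]. \tag{2.3}$$

**Algorithm 1** (Lin and Han [7]).

*Initiation.* Choose any interior points $c_1$ of $E_1$ and $c_2$ of $E_2$.

*General steps.* For $k=1,2,\dots$, do the following.

1. With $c(t)=c_1+t(c_2-c_1)$, find
$$t_1=\max\{t\in[0,1]:c(t)\in E_1\},\qquad t_2=\min\{t\in[0,1]:c(t)\in E_2\}.$$
2. If $t_2\le t_1$, stop and return any $c(t)$ with $t_2\le t\le t_1$. Otherwise put $x^k=c(t_1)$ and $y^k=c(t_2)$.
3. Stop and return $(x,y)=(x^k,y^k)$ if this pair satisfies
$$\theta(y-x,A_1x+b_1)=\theta(x-y,A_2y+b_2)=0. \tag{2.4}$$
4. Choose $\gamma_1,\gamma_2$ as in (2.1), and replace $c_1,c_2$ by the centers (2.2) at $(x^k,y^k)$.

These steps are well defined. If $t_1<t_2$, then $t_1<1$, $t_2>0$, and $c_1\ne c_2$. Hence $x^k\in\Omega(E_1)$, $y^k\in\Omega(E_2)$, and $x^k\ne y^k$. By Lemma 2.1, the gradients in (2.4) are nonzero and the new centers are again interior points.

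## 3. Optimality conditions via balls.

Problem (1.1) has a solution because $E_1\times E_2$ is compact. The next lemma compares the gap between the two balls with the optimal value.

**LEMMA 3.1.** *Let $x\in\Omega(E_1)$ and $y\in\Omega(E_2)$, and let $c_i$, $r_i$, and $\mu$ be as in* (2.1)–(2.3). *Then, for all $u\in E_1$ and $v\in E_2$,*

$$\|c_1-c_2\|-r_1-r_2\le\|(1-\mu)(x-y)+\mu(u-v)\|. \tag{3.1}$$

*In particular,*

$$\|c_1-c_2\|-r_1-r_2\le(1-\mu)\|x-y\|+\mu d^*. \tag{3.2}$$

*Proof.* By Lemma 2.1, the point $x'=(1-\mu)x+\mu u$ lies in $B(c_1;r_1)$, and $y'=(1-\mu)y+\mu v$ lies in $B(c_2;r_2)$. Thus $\|c_1-c_2\|\le r_1+\|x'-y'\|+r_2$, which is (3.1). For (3.2), take $(u,v)$ to be a solution and use the triangle inequality. ∎

**COROLLARY 3.2.** *If distinct points $x\in\Omega(E_1)$ and $y\in\Omega(E_2)$ satisfy* (2.4), *then $(x,y)$ solves* (1.1).

*Proof.* By (2.4) and (2.2), the points $c_1,x,y,c_2$ lie on a line in this order. The left side of (3.2) is therefore $\|x-y\|$, and (3.2) reduces to $\|x-y\|\le d^*$. ∎

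For completeness, we include the usual uniqueness argument.

**LEMMA 3.3.** *If $E_1\cap E_2=\emptyset$, then* (1.1) *has only one solution.*

*Proof.* Suppose that two solutions differ, say in their first components. Their midpoint $(u,v)$ is a solution by convexity, and $u$ is interior to $E_1$ because $q_1$ is strictly convex. Since $u\ne v$, moving $u$ slightly toward $v$ gives a better feasible pair, a contradiction. ∎

## 4. Convergence analysis.

We can now prove the theorem of Lin and Han, with the estimate (4.1) added.

**THEOREM 4.1.** *Let $E_1$ and $E_2$ have nonempty interiors. Then Algorithm* 1 *either stops at a solution of* (1.1) *or generates an infinite sequence $\{(x^k,y^k)\}$ all of whose accumulation points are solutions. If $E_1\cap E_2=\emptyset$, the solution is unique, and the algorithm stops at it or converges to it. In all cases, any two consecutive pairs satisfy*

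$$\|x^{k+1}-y^{k+1}\|-d^*\le(1-\mu)\left(\|x^k-y^k\|-d^*\right), \tag{4.1}$$

*where $\mu$ is given by* (2.3).

*Proof.* A point returned in step 2 lies in $[c_1,c(t_1)]\subset E_1$ and in $[c(t_2),c_2]\subset E_2$, so it is a solution. A pair returned in step 3 is a solution by Corollary 3.2.

Now let $B(c_1;r_1)$ and $B(c_2;r_2)$ be the balls at $(x^k,y^k)$, and suppose that the next pair is generated. The points $c_1,x^{k+1},y^{k+1},c_2$ lie on a line in this order. Since $B(c_i;r_i)\subset E_i$, every point of $\Omega(E_i)$ is at distance at least $r_i$ from $c_i$. Hence

$$\|x^{k+1}-y^{k+1}\|\le\|c_1-c_2\|-r_1-r_2. \tag{4.2}$$

Together with (3.2), this gives (4.1).

If the sequence is infinite, (4.1) shows that $\|x^k-y^k\|\to d^*$. The sequence lies in the compact set $E_1\times E_2$, so every accumulation point is feasible and attains $d^*$. If the ellipsoids are disjoint, Lemma 3.3 leaves only one possible accumulation point, and the sequence converges to it. ∎

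This completes the proof of [7, Theorem 4.2]. A different choice of $u$ and $v$ in (3.1) gives a supplement for ellipsoids that intersect.

**THEOREM 4.2.** *Let $E_1$ and $E_2$ have nonempty interiors.*

(1) *If $E_1\cap E_2$ contains a ball of radius $\delta>0$, then Algorithm* 1 *stops at a common point, and every pair $(x^k,y^k)$ generated before it stops has index*

$$k<1+\frac1\mu\ln\left(1+\frac{\|x^1-y^1\|}{2\delta}\right).$$

(2) *Whether or not the ellipsoids intersect, every infinite sequence generated by the algorithm converges to a solution.*

*Proof.* (1) Write $d_k=\|x^k-y^k\|>0$. If the $(k+1)$st pair is generated, then (4.2) and (3.1) give

$$0<d_{k+1}\le\|(1-\mu)(x^k-y^k)+\mu w\|\qquad\text{whenever }\|w\|\le2\delta,$$

because every such $w$ is a difference of two points of the common ball. The minimum of the right side over these $w$ is $\max\{0,(1-\mu)d_k-2\mu\delta\}$, and it must be positive. Therefore

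$$d_{k+1}+2\delta\le(1-\mu)(d_k+2\delta).$$

It follows that $2\delta<d_k+2\delta\le e^{-\mu(k-1)}(d_1+2\delta)$ for every generated pair, which is the stated bound. So the algorithm stops, and by Theorem 4.1 it stops at a solution, that is, at a common point.

(2) If the sequence is infinite, then by (1) the interiors do not meet. The ellipsoids thus have at most one common point, since the midpoint of two distinct common points would be interior to both. If there is a common point, it is the only solution. If there is none, Lemma 3.3 applies. In either case Theorem 4.1 shows that the bounded sequence has exactly one accumulation point, the solution. ∎

## 5. Discussion.

Inequality (4.2) already appears in [7]. There it is combined with the triangle inequality through $x^k$ and $y^k$ to show that the distances do not increase, which is the case $\mu=0$ of (4.1). Passing instead through the points $x'$ and $y'$ of Lemma 3.1 turns monotonicity into contraction. This one change removes the need for Lagrange multipliers, the angle estimates, the two-ball inequality and its appendix, and the lower bound on the radii. It also makes it unnecessary to treat zero and nonzero limiting distances separately.

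The proofs use $\mu$ only through the inequalities $0<\mu\le\gamma_i\kappa(A_i)$. For the constant choice $\gamma_i=1/\rho(A_i)$ we may therefore take $\mu=1/K$, where $K$ is the larger of the two condition numbers $\rho(A_i)/\kappa(A_i)$. For $0<\epsilon<1$, within $\lceil K\ln(1/\epsilon)\rceil$ further iterations the algorithm then either stops or reduces the error $\|x^k-y^k\|-d^*$ to at most $\epsilon$ times its current value. Lin and Han observed slower progress on small, thin, widely separated ellipsoids. Of these three features, only thinness enters this bound on the relative reduction. We do not claim that the factor $1-\mu$ is the best possible.
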